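# Truthful Generative Models of Regular Graphs and Latin Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Livni-Navon and Reingold (CCC 2023) showed how to learn an efficient generative model that is indistinguishable from a given exponential-size binary function and always preserves one statistic, the number of ones. We strengthen their theorem from one exact constraint to exponentially many overlapping ones.

Fix $r$, let $N=2^n$, and suppose that a binary function on $[N]^r$ has exactly $k$ ones on every axis-parallel line. Under the same auditing assumption, we learn an indistinguishable model in which every generated function has exactly $k$ ones on every line. Learning and evaluation take time polynomial in $n$ and the inverse accuracy, and use neither a random oracle nor a cryptographic assumption. The earlier theorem is the case $r=1$.

The result extends to simple undirected regular graphs. It also holds for samples from the support at every sparsity, including permutations and Latin squares, provided that the target resembles a bounded density to the auditor. We show that black-box learners must pay polynomially for the bound on this density.

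## 1 Introduction

A generative model of a huge object is a short randomized program that computes any requested entry of a synthetic object. Statistical resemblance to the original is often insufficient. A synthetic permutation should be invertible, and a synthetic regular network should have the right degree at every vertex. Goldreich, Goldwasser and Nussboim [GGN10] call a model *truthful* if it always meets such a requirement.

Hu, Livni-Navon and Reingold [HLR23] began the study of learning truthful models of a single unknown object. Their first main theorem [HLR23, Theorem 1.1] preserves the support size of a binary function by dividing a budget along a binary tree. Running the construction in each row of an adjacency matrix preserves out-degrees. It does not also preserve in-degrees, because each entry would then draw on two budgets. For undirected regular graphs, their separate construction handles only tests defined by one fixed partition of the vertices [HLR23, Section 4.4].

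This paper shows how to satisfy overlapping constraints exactly (Table 1).

| Setting | [HLR23] | This paper |
|---|---|---|
| Functions, labelled samples | one exact count | an exact count on each of $rN^{r-1}$ lines |
| Dense directed graphs | edge count or regular out-degree | regular in-degree and out-degree together |
| Dense regular undirected graphs | tests from a fixed partition | every auditable class of tests |
| Sparse upper-uniform graphs | a dense model | exact edge count, or exact degree for regular targets |
| Randomness of the implementation | random oracle or one-way functions | short seed, no assumption |

*Table 1: Comparison of guarantees.*

### 1.1 Overall Goal: Exact Counts on Every Line

Let $X=\{0,1\}^n$ and $N=2^n$. A *line* of $X^r$ is obtained by fixing all coordinates but one. We call $f:X^r\to\{0,1\}$ *$k$-regular* if it has exactly $k$ ones on every line.

For $r=1$ this fixes the support size. For $r=2$ it describes regular bipartite graphs, and permutations when $k=1$. For $k=1$ and $r\ge3$ it describes Latin squares and Latin hypercubes.

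Given samples from an unknown $k$-regular function, we want a model that fools a prescribed class of tests and generates only $k$-regular functions. Neither the learner nor the model has time to read a single line. As in [HLR23], the learner has an *$(\varepsilon,\gamma)$-auditor*: whenever some test has advantage above $\varepsilon$, the auditor finds a test with advantage at least $\gamma$.

### 1.2 Our Results

#### Truthful Learning That Preserves All Line Sums

**Theorem 1.1** (Informal version of Theorems 3.1(a) and 4.1). *Fix $r$. For every $k$ and every efficiently auditable class of tests, $k$-regular functions on $X^r$ can be learned truthfully from labelled samples, with error $\varepsilon+\gamma$ and in time $\mathrm{poly}(n,1/\gamma)$. The same holds for simple undirected $k$-regular graphs.*

The proof addresses two difficulties. First, the learned predictor must have the right line averages. Rebalancing it after each boosting step would create nested calls whose cost is exponential in the number of steps. We instead tile the domain with small random boxes. The target is close to a function that is balanced inside every box, so we can boost over such functions. Projection onto this convex set is computed one box at a time.

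Second, the predictor must be rounded. In dimension three the polytope of balanced arrays already has fractional vertices [LL14], so rounding cannot always preserve expectations exactly. We show that *bounded* balanced arrays can be rounded approximately, in polynomial time, in every fixed dimension.

#### Truthful Learning of Sparse Objects

When $k\ll N$, labelled samples almost always show a zero, and the meaningful access is a random element of the support. Here we assume that the target has a *proxy*: a nearly balanced density, bounded by $K$, that the auditor's outputs cannot tell apart from the target. The learner is not given the proxy.

**Theorem 1.2** (Informal version of Theorem 3.1(b)). *For every $1\le k\le N$, the $k$-regular functions with a proxy bounded by $K$ can be learned truthfully from support samples in time $\mathrm{poly}(n,K,1/\gamma)$.*

A dense function is its own proxy, and upper-uniform graphs have proxies for cut tests. We therefore also obtain truthful versions of Theorems 1.2 and 1.3 of [HLR23].

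#### Impossibility Result

The dependence on $K$ is a real cost of truthfulness. Theorem 5.1 gives targets for which one sample suffices to build an untruthful model, whereas every truthful black-box solution needs $\Omega(K)$ queries.

### 1.3 Related Work

Implementations of huge random objects [GGN10, BRY20] start from a known distribution. Boosting against distinguishers [TTV09, HKRR18], and recent work on outcome-indistinguishable generation [FP26], match statistics approximately and impose no exact global constraint on a generated object. To our knowledge, [HLR23] contains the strongest earlier results on truthful learning.

Our learner uses the lazy projection method of Zinkevich [Zin03]. Proxies are a variant of dense models [RTTV08], and Lemma 4.2 is a form of sparse weak regularity [CCF10].

The rounding borrows its tools from design theory. Step 1 is a weighted Rödl nibble [Röd85, Kah96]. Step 2 builds a signed design, in the tradition of [GJ73]. Step 3 follows Keevash's strategy of absorbing a signed design into an algebraic template [Kee14], and its first two phases are the boosters and hinges of [DKP24]. Keevash [Kee18] proved general completion results that cover Latin hypercubes. The nibble and completion were combined in [GHHS23] to approximate limits of Latin squares. We need a polynomial-time algorithm with prescribed marginals, so we give a complete proof, which is short when the order is a power of two.

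## 2 Preliminaries

The dimension is a constant throughout. Constants $C,c>0$ and the degrees of polynomials may depend on it. Numerical inputs are rational, and we suppress polynomial dependence on their bit length. We identify $X$ with $\mathbb F_2^n$.

**Arrays.** Let $V$ be a finite vector space over $\mathbb F_2$. Elements of $V^d$ are *cells*, and $\sigma(x)=x_1+\dots+x_d$. For $S\subseteq[d]$, an *$S$-face* is obtained by fixing the coordinates outside $S$. It is a *line* if $|S|=1$ and a *plane* if $|S|=2$. A $1$-regular function is called *Latin*.

Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ use the uniform probability measure. The operator $E_i$ averages over coordinate $i$. The *imbalance* of $\nu:V^d\to\mathbb R_{\ge0}$ is
$$\mathrm{imb}(\nu)=\sum_{i=1}^d\|E_i\nu-1\|_1,$$
and $\nu$ is *balanced* if its imbalance is zero.

For a subspace $W\le V$, a *$W$-box* is a coset of $W^d$, which we identify with $W^d$ by a fixed translation. Let $\mathcal P(W,K)$ be the convex set of functions $V^d\to[0,K]$ whose restriction to every $W$-box is balanced.

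**Access and indistinguishability.** The target $f^*:X^r\to\{0,1\}$ is $k$-regular, where $1\le k\le N$ is known. A *model* $\mathcal M$ is a distribution over functions, and it is *truthful* if all of them are $k$-regular. Put
$$\alpha=k/N,\qquad \mu^*=f^*/\alpha,\qquad \mu_{\mathcal M}=\mathbb E_{f\sim\mathcal M}[f]/\alpha .$$

As in the positive results of [HLR23], a distinguisher $\mathsf D$ sees one sample. It determines a *test* $g:X^r\to[-1,1]$ as follows.

- Under *sample access*, $\mathsf D$ sees $(x,f(x))$ for uniform $x$. Set $g(x)=\Pr[\mathsf D(x,1)\text{ accepts}]-\Pr[\mathsf D(x,0)\text{ accepts}]$ and $\rho=\alpha$.
- Under *support access*, $\mathsf D$ sees a uniform element of $f^{-1}(1)$. Set $g(x)=\Pr[\mathsf D(x)\text{ accepts}]$ and $\rho=1$.

In both cases, the advantage of $\mathsf D$ against a truthful model is
$$\rho\,|\langle\mu^*-\mu_{\mathcal M},g\rangle|. \tag{1}$$
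The model is *$\varepsilon$-indistinguishable* for a class $\mathcal G$ of tests if (1) is at most $\varepsilon$ for all $g\in\mathcal G$.

**Definition 2.1** (Auditor). An *$(\varepsilon,\gamma,\delta')$-auditor* for $\mathcal G$ has access to $f^*$ and an oracle for a predictor $\alpha p$, where $p:X^r\to[0,1/\alpha]$ has mean $1$. If $\rho|\langle\mu^*-p,g\rangle|>\varepsilon$ for some $g\in\mathcal G$, then with probability at least $1-\delta'$ it returns $\hat g:X^r\to[-1,1]$ with $\rho\langle\mu^*-p,\hat g\rangle\ge\gamma$. We write $\mathcal H$ for the class of its possible outputs.

These are the auditors of [HLR23], required to work only on predictors of mean $\alpha$.

**Definition 2.2** (Proxy). A *$(K,\zeta)$-proxy* for $f^*$ is a function $\nu:X^r\to[0,K]$ such that $\mathrm{imb}(\nu)\le\zeta$ and $|\langle\mu^*-\nu,h\rangle|\le\zeta$ for all $h\in\mathcal H$.

**Implementations.** An *ordinary implementation* of $\mathcal M$ takes a uniform binary seed that determines $f\sim\mathcal M$. Ours answer two kinds of queries. An *entry query* returns $f(x)$. A *line query* takes a line and $i\in[k]$, and returns the position of the $i$th one in a fixed enumeration for that line. Uniformly random queries of these kinds provide sample access and support access, respectively.

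**The local lemma.** We use the following form of the Moser–Tardos theorem [MT10], obtained by giving each event a weight equal to twice its probability.

**Lemma 2.3.** *Consider finitely many bad events determined by independent variables. Suppose that, for each event, the events sharing a variable with it (including itself) have total probability at most $1/4$. Then repeatedly resampling the variables of an occurring event reaches an assignment that avoids all bad events. The expected number of resamplings is at most the number of events.*

## 3 Learning Functions with Exact Line Sums

### 3.1 The Learner

**Theorem 3.1.** *For every $r\ge1$ there is a constant $C$ such that the following holds. Let $\varepsilon,\gamma,\delta\in(0,1/2)$. Suppose that $\mathcal G$ has an $(\varepsilon,\gamma,\delta')$-auditor that runs in time $t_1$ and returns circuits of size at most $t_2$. Let $f^*:X^r\to\{0,1\}$ be $k$-regular, and assume one of the following.*

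*(a) Access is by labelled samples and $\delta'\le\delta\gamma^2/C$. In this case put $K=2/\gamma$.*

*(b) Access is by support samples, $K\ge2$ is given, $\delta'\le\delta\gamma^2/(CK)$, and $f^*$ has a $(K,(\gamma/K)^C)$-proxy.*

*Then a learner running in time $\mathrm{poly}(n,K,1/\gamma,\log(1/\delta),t_1,t_2)$ always outputs an ordinary implementation of a truthful model. With probability at least $1-\delta$, this model is $(\varepsilon+\gamma)$-indistinguishable from $f^*$. The seed length and the time per query are $\mathrm{poly}(n,K,1/\gamma,t_2)$.*

An auditor remains valid when $\gamma$ is decreased, so the error can be made arbitrarily close to $\varepsilon$. The proof in [HLR23] also needs such slack, since it learns its predictor to accuracy $\varepsilon/4$.

The theorem rests on two lemmas.

**Lemma 3.2** (Localization). *Let $K>1$, $\Delta=\min\{1,K-1\}$ and $\nu:V^d\to[0,K]$. If $W\le V$ is a uniformly random subspace of size $m$, then*
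$$\mathbb E_W\min_{q\in\mathcal P(W,K)}\|\nu-q\|_1\le \frac{CK^2}{\Delta}\Big(\mathrm{imb}(\nu)+\frac K{\sqrt m}\Big)^{1/(d+1)}.$$

**Lemma 3.3** (Regular implementation from a predictor). *Let $\xi\in(0,1/2)$ and $1+\xi\le K\le1/\alpha$. Let $W\le X$ have size $M\ge(K/\xi)^C$. Given an oracle for $p\in\mathcal P(W,K)$, there is an ordinary implementation of a truthful model $\mathcal M$ with $\|\mu_{\mathcal M}-p\|_1\le4\xi$. Its seed length and query time are $\mathrm{poly}(n,M)$.*

We derive the theorem now, and prove the lemmas in Sections 3.2 and 3.3. The derivation uses the standard analysis of lazy projection.

**Claim 3.4.** *Let $\Pi$ be Euclidean projection onto a closed convex set containing $q$, and let $\eta>0$. Suppose that for $0\le s<t$ we have $h_{s+1}=h_s+\eta g_s$, $\|g_s\|_2\le1$ and $\langle q-\Pi h_s,g_s\rangle\ge\eta$. Then $t\eta^2\le\|h_0-q\|_2^2$.*

*Proof.* Let $\Phi(h)=\|h-q\|_2^2-\|h-\Pi h\|_2^2\ge0$. The function $\|h-\Pi h\|_2^2$ is convex with gradient $2(h-\Pi h)$. Hence
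$$\Phi(h_{s+1})\le\Phi(h_s)+2\eta\langle\Pi h_s-q,g_s\rangle+\eta^2\le\Phi(h_s)-\eta^2.\qquad\square$$

*Proof of Theorem 3.1.* Put $\xi=\gamma/8$. Our *default* output is the $k$-regular function $\mathbf 1[\sigma(x)\in U]$, where $U$ consists of the lexicographically last $k$ elements of $X$.

**Easy cases.** If $\alpha>1-\xi$, every truthful model has $\|\mu^*-\mu_{\mathcal M}\|_1\le4\xi$. In case (a), if $\alpha\le\gamma/2$, then (1) is at most $2\alpha\le\gamma$. The default suffices in both situations, so assume that neither occurs.

Let $K_0=\min\{K,1/\alpha\}\ge1+\xi$. If $K_0=1/\alpha$, which always holds in case (a), let $\nu=\mu^*$. Otherwise let $\nu$ be the proxy.

Choose a power of two $M=\mathrm{poly}(K/\gamma)$ large enough for Lemma 3.3 with parameters $K_0,\xi$. Take $M$ and $C$ so large that the bound of Lemma 3.2, for $\nu$ with parameters $K_0$ and $m=M$, is at most $\gamma/8$.

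If $N<2M^2$, then $O(N^r\log(N^r/\delta))$ samples reveal all of $f^*$ with probability at least $1-\delta$. We output the observed table if it is $k$-regular, and the default otherwise. From now on $N\ge2M^2$.

**Learning algorithm.** Put $\eta=\gamma/(4\rho)$ and $R=\lfloor K_0/\eta^2\rfloor+1$. Make up to $\lceil\log_2(3/\delta)\rceil$ independent attempts. An attempt draws a uniform subspace $W\le X$ of size $M$, sets $h=1$, and repeats the following $R$ times.

1. Let $p$ be the Euclidean projection of $h$ onto $\mathcal P(W,K_0)$. Call the auditor on $\alpha p$.
2. If it returns $\hat g$, estimate $\langle\mu^*-p,\hat g\rangle$ to within $\eta/2$ from fresh samples.
3. If it returns nothing, or the estimate is below $7\eta/2$, stop and output the implementation of Lemma 3.3 for $p$. Otherwise replace $h$ by $h+\eta\hat g$.

If no attempt stops, output the default. The output is truthful in every case.

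**Efficiency.** The set $\mathcal P(W,K_0)$ is a product over boxes. To evaluate $p(x)$, we evaluate $h$ on the $M^r$ cells of the box containing $x$ and solve one convex quadratic program, which takes polynomial time [KTK79]. The function $h$ is a constant plus at most $R$ scaled auditor outputs, so there is no recursion. By Hoeffding's inequality, polynomially many samples make all estimates accurate except with total probability $\delta/3$.

**Correctness.** Call $W$ *good* if some $q\in\mathcal P(W,K_0)$ satisfies $\|\nu-q\|_1\le\gamma/4$. By Markov's inequality, this has probability at least $1/2$. If $W$ is good and the estimates are accurate, every update satisfies
$$\langle q-p,\hat g\rangle\ge\langle\mu^*-p,\hat g\rangle-\gamma/4-\gamma/4\ge3\eta-2\eta=\eta .$$
Since $\|1-q\|_2^2\le K_0$, Claim 3.4 rules out $R$ updates, so the attempt stops. The probability that no attempt draws a good $W$ is at most $\delta/3$.

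Given the past, each attempt stops with probability at least $1/2-\delta/3\ge1/3$. The expected number of auditor calls is therefore at most $3R$. We have $R=O(1/\gamma^2)$ in case (a) and $R=O(K/\gamma^2)$ in case (b). So the auditor ever fails with probability at most $3R\delta'\le\delta/3$.

Outside these three bad events, the learner stops at a $p$ for which the auditor did not return a test with $\langle\mu^*-p,\hat g\rangle\ge4\eta=\gamma/\rho$. Thus $\rho|\langle\mu^*-p,g\rangle|\le\varepsilon$ for all $g\in\mathcal G$. By Lemma 3.3, the advantage (1) is at most $\varepsilon+4\xi\le\varepsilon+\gamma$. $\square$

### 3.2 Balancing Inside Random Boxes

We first show that an array which is nearly balanced on average is close to an exactly balanced one.

**Claim 3.5.** *With $K,\Delta,\nu$ as in Lemma 3.2, there is a balanced $q:V^d\to[0,K]$ with $\|\nu-q\|_1\le CK^2\Delta^{-1}\mathrm{imb}(\nu)^{1/(d+1)}$.*

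*Proof.* Put $\tau=\mathrm{imb}(\nu)^{1/(d+1)}$ and $b=4^dK\tau$. If $\tau=0$, take $q=\nu$. If $b>\Delta$, take $q=1$. Assume now that $0<b\le\Delta$.

Call a line *bad* if the average of $\nu$ on it differs from $1$ by more than $\tau$. For $|S|\ge2$, call an $S$-face *bad* if, for some $i\in S$, more than a $\tau$ fraction of its $(S\setminus\{i\})$-faces are bad. By Markov's inequality and induction, the fraction of bad $S$-faces is at most $|S|!\,\tau^{d+1-|S|}\le d!\,\tau$.

Let $\nu'$ equal $1$ on all bad faces and $\nu$ elsewhere. Then $\|\nu-\nu'\|_1\le2^dd!K\tau$.

Consider a line $\ell$ in direction $i$. If it lies in a bad face, then $\nu'$ has average $1$ on it. Otherwise, each changed cell of $\ell$ lies in a bad $S$-face with $i\notin S$. For each such $S$, the $(S\cup\{i\})$-face containing $\ell$ is not bad, so at most a $\tau$ fraction of $\ell$ is affected. Every line average of $\nu'$ is therefore within $2^dK\tau$ of $1$.

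The function $\nu''=1+\prod_i(I-E_i)(\nu'-1)$ has all line averages equal to $1$. Expanding the product gives $\|\nu''-\nu'\|_\infty\le b$. With $\lambda=b/\Delta$, the function $q=(1-\lambda)\nu''+\lambda$ takes values in $[0,K]$, is balanced, and satisfies $\|q-\nu'\|_\infty\le b+K\lambda$. $\square$

*Proof of Lemma 3.2.* Two random distinct elements of a random coset of $W$ form a uniform pair of distinct elements of $V$. The values of any function on such a pair have nonpositive covariance. So the average of a function $V\to[0,K]$ over the coset has variance at most $K^2/m$.

Applying this to the restriction of $\nu$ to each line gives, for a uniform $W$-box $B$,
$$\mathbb E_{W,B}\,\mathrm{imb}(\nu|_B)\le\mathrm{imb}(\nu)+dK/\sqrt m .$$
Now apply Claim 3.5 in every box and use Jensen's inequality. $\square$

### 3.3 From a Balanced Predictor to a Truthful Model

The main ingredient of Lemma 3.3 is a rounding theorem for explicitly given arrays.

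**Theorem 3.6** (Rounding). *Let $d\ge2$, $K\ge2$, $\xi\in(0,1/2)$ and $|V|=M\ge(K/\xi)^C$. There is a randomized $\mathrm{poly}(M)$-time algorithm that, given a balanced $q:V^d\to[0,K]$, always outputs a Latin function $L$, and satisfies $\|M\,\mathbb E L-q\|_1\le\xi$.*

We first construct a partial solution, then a signed solution, and then a Latin function. A fourth step passes to the exponential domain.

#### Step 1: A Partial Solution with the Right Marginals

**Lemma 3.7.** *Let $\theta\in(0,1/2)$ and $|W|=m\ge(K/\theta)^C$. Given a balanced $q:W^d\to[0,K]$, one can sample in polynomial time a function $P:W^d\to\{0,1\}$ whose line sums are at most $1$, such that $\mathbb EP(x)\ge(1-\theta)q(x)/m$ for all $x$.*

*Proof.* Put $\beta=\theta/(d+3)$, $R=\lceil\beta^{-1}\ln(1/\beta)\rceil\le\beta^{-2}$ and $u_t=(1-\beta)^t$. Then $u_R\le\beta$. For $t<R$ we have $u_t\ge\beta^2$, and so
$$y_t(x):=\frac{q(x)}{m\,u_t^{d-1}}\le\kappa:=\frac{K}{m\beta^{2d}} .$$

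The algorithm has rounds $t=0,\dots,R-1$. Initially all lines are *alive*, and a cell is alive while all its $d$ lines are. Let $Y_t(\ell)$ be the sum of $y_t$ over the alive cells of $\ell$ at the start of round $t$. Thus $Y_0(\ell)=1$. An *overflow* occurs if some $Y_t(\ell)$ exceeds $1+\beta$. Round $t$ proceeds as follows.

1. Each alive cell *fires* independently with probability $\lambda_t(x)=\beta(1-\beta)y_t(x)$. From the round of the first overflow onwards, we use $\lambda_t=0$ instead.
2. We set $P(x)=1$ if $x$ fires and no other cell on its lines fires.
3. Every line containing a fired cell dies. Each alive line is also killed by its own independent coin, chosen so that its overall survival probability is exactly $1-\beta$.

The coins exist because the firing probabilities on a line sum to at most $\beta$. By construction, every line sum of $P$ is at most $1$.

We first bound the probability of overflow. Fix a history without overflow up to the start of round $t<R-1$, and condition on a line $\ell$ surviving that round. (If it dies, then $Y_{t+1}(\ell)=0$.) No cell of $\ell$ fired, and the other lines that meet $\ell$ are pairwise disjoint outside $\ell$. Hence the alive cells $x\in\ell$ stay alive independently, with probabilities $\big((1-\beta)/(1-\lambda_t(x))\big)^{d-1}$.

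The conditional mean of $Y_{t+1}(\ell)$ is therefore at most $Y_t(\ell)(1-\kappa)^{-d}\le Y_t(\ell)+\beta^3/2$. Hoeffding's inequality gives
$$\Pr[Y_{t+1}(\ell)>Y_t(\ell)+\beta^3]\le\exp\big(-m\beta^{4d+6}/(2K^2)\big).$$
Since $R\beta^3\le\beta$, a union bound over lines and rounds shows that overflow has probability at most $\beta^{2d+1}$, for large enough $C$.

Next, an alive cell $x$ survives a round with probability $(1-\beta)^d/(1-\lambda_t(x))^{d-1}\ge(1-\beta)^d$. So with probability at least $u_t^d-\beta^{2d+1}\ge(1-\beta)u_t^d$, it is alive at the start of round $t$ and no overflow has occurred. In that case it is selected with probability at least $\lambda_t(x)(1-d\beta)$. Summing over rounds,
$$\mathbb EP(x)\ge(1-\beta)^2(1-d\beta)\frac{q(x)}m\sum_{t<R}\beta u_t\ge\big(1-(d+3)\beta\big)\frac{q(x)}m.\qquad\square$$

#### Step 2: A Small Signed Correction

**Lemma 3.8.** *Together with $P$ from Lemma 3.7, one can sample in polynomial time $Z:W^d\to\mathbb Z$ such that $P+Z$ has all line sums $1$, $\sum_x|Z(x)|\le2^dm^{d-1}$, and $\mathbb E|Z(x)|\le2^d\theta/m$ for all $x$.*

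*Proof.* Let $G=\mathbf 1[\sigma=0]-P$. Each line sum of $G$ lies in $\{0,1\}$ and has expectation at most $\theta$.

Choose an independent uniform cell $z$. Let $\Gamma_i$ be the operator that moves the sum of each line in direction $i$ to the cell of that line with $x_i=z_i$, leaving zeros elsewhere. These operators commute. Write $\Gamma_S=\prod_{i\in S}\Gamma_i$ and define
$$Z=G-\prod_i(I-\Gamma_i)G=\sum_{S\ne\emptyset}(-1)^{|S|+1}\Gamma_SG .$$
The subtracted function has zero line sums, so $Z$ and $G$ have the same line sums.

For $S\neq\emptyset$, the function $\Gamma_SG$ is nonnegative and has total sum at most $m^{d-1}$. Its value at $x$ is zero unless $x$ and $z$ agree on $S$, in which case it is the sum of $G$ on an $S$-face. Its expectation is thus at most $m^{-|S|}\cdot\theta m^{|S|-1}=\theta/m$. $\square$

#### Step 3: Removing the Negative Entries

Let $d\ge3$ and $|V|=M$, and let $A\le V$ have index $D$. Call a cell $x$ *reserved* if $x_i\in A$ for some $i$, or $x_i+x_j\in A$ for some $i\ne j$. The *template* $T$ is the indicator of the reserved cells with $\sigma(x)=0$.

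**Lemma 3.9.** *Let $P:V^d\to\{0,1\}$ and $Z:V^d\to\mathbb Z$. Suppose that $T+P+Z$ has all line sums $1$, that $Z$ has nonnegative line sums, and that $|Z|$ sums to at most $\omega M$ on every plane. If $\omega+1/M\le cD^{-d}$, then a Latin function $L\ge P$ can be found in expected time $\mathrm{poly}(M)$.*

*Proof.* We work with *formal cells*, whose entries are constants from $V$ or variables. Each variable is used in only one coordinate. A *formal line* specifies a direction and the other $d-1$ entries. It is *old* if these entries are all constants.

For formal cells $x,x'$, let $x^S$ agree with $x'$ on $S$ and with $x$ elsewhere, and put
$$O(x,x')=\sum_{S\subseteq[d]}(-1)^{|S|}[x^S].$$
Here $[x]$ denotes a unit mass at $x$. Under any assignment to the variables, $O(x,x')$ has zero line sums. Write $Z$ as a list of signed terms, with $|Z(z)|$ terms at each cell $z$. We rewrite this list in three phases, each of which preserves its line sums.

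**Phase 1.** For each term $s[z]$, where $s=\pm1$, take a tuple $z'$ of fresh variables and subtract $sO(z,z')$. This cancels $s[z]$.

The resulting terms with exactly one variable are the $s[z^{\{i\}}]$, and each lies on exactly one old line. The terms on an old line correspond, with their signs, to the original terms on it. Since $Z$ has nonnegative line sums, we can match every negative term on an old line to a distinct positive term on that line.

**Phase 2.** Let $+[x]$ and $-[y]$ be a matched pair on an old line in direction $i$. Let $x'$ have entry $y_i$ in coordinate $i$ and fresh variables elsewhere. Subtract $O(x,x')$, which cancels both matched terms.

After all pairs are processed, the list has the following properties.

1. Every negative term has at least two variables. Different terms have different sets of variables.
2. Every variable occurs in at most $2^d$ terms.
3. Every term can be charged to an original term that agrees with all its constant entries, so that each original term is charged at most $(d+1)2^d$ times.
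4. No formal line contains two negative terms.

The first three follow directly from the construction. For the fourth, note that old lines now contain no negative terms. After Phase 1, any other line contains either no terms or two terms of opposite signs. The same is true after Phase 2 for lines with a Phase 2 variable among their fixed entries.

On any remaining line, of direction $j$ say, a term created in Phase 2 must be $+[x^{\{j\}}]$ or $-[x^{\{i,j\}}]$ for some matched pair with $i\neq j$. These replace the cancelled terms $+[x]$ and $-[y]$, respectively, on that same line. The number of negative terms on the line is therefore unchanged.

**Phase 3.** For each negative term $-[a]$ and each $S\subseteq[d]$, let $a_S$ be the cell obtained by adding $\sigma(a)$ to the coordinates of $a$ in $S$. Add
$$O(a,a_{[d]})=\sum_S(-1)^{|S|}[a_S]$$
to the list. This cancels $-[a]$. The negative terms are now the $-[a_S]$ with $|S|$ odd. We call these *slots*, indexed by the pairs $(a,S)$.

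Assign independent uniform elements of $A$ to the variables. Then every slot is a template cell. Indeed, $\sigma(a_S)=(1+|S|)\sigma(a)=0$. Also, $a$ has variables in two coordinates $i$ and $j$. If one of these is outside $S$, that coordinate of $a_S$ lies in $A$. If both are in $S$, the sum of these two coordinates lies in $A$.

It now suffices to find an assignment under which all slots are distinct. In that case $T$ plus the final list is nonnegative. Adding $P$ gives a nonnegative integer array $L\ge P$ with all line sums $1$, which is Latin.

**Slots with no common variable.** We claim that for every cell $y$,
$$\sum_{(a,S)}\Pr[a_S=y]\le C\omega D^d. \tag{2}$$
Fix $S$ and the set $J$ of variable coordinates of $a$, so that $|J|\ge2$. If $a_S=y$, then $a$ is obtained from $y$ by adding some $v\in V$ to the coordinates in $S$.

For each $v$, this fixes the constants of $a$, and so places the original term charged for $a$ in one particular $J$-face. That face is a union of $M^{|J|-2}$ planes. By property 3, there are at most $C\omega M^{|J|-1}$ candidates for $a$. Each takes the required value with probability at most $(D/M)^{|J|}$. Summing over $v$, $S$ and $J$ proves (2).

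Slots with no common variable are independent. By (2), the probabilities that a given slot collides with such slots sum to at most $C\omega D^d$.

**Slots with a common variable.** By property 2, a slot shares variables with at most $C$ others. We show that any two slots with $(a,S)\ne(a',S')$ collide with probability at most $D/M$.

The equation $a_S=a'_{S'}$ is a system of affine equations with coefficients in $\mathbb F_2$. If some variable does not cancel, it holds with probability at most $1/|A|=D/M$. Suppose that all variables cancel.

A variable in coordinate $i$ of $a$ appears in $a_S$ with coefficient vector $\mathbf 1_{\{i\}}+\mathbf 1_S\in\mathbb F_2^d$, which vanishes only when $S=\{i\}$. Since $a$ has at least two variables, one of them has a nonzero coefficient vector. It must have the same vector in $a'_{S'}$. This forces $S=S'$, and hence $a\ne a'$.

If $|S|\ge3$, then $a$ and $a'$ have the same variables, contradicting property 1. If $S=\{i\}$, they have the same variables outside coordinate $i$. By property 4, they then have different constants in some coordinate other than $i$. The two slots differ in that coordinate and never collide.

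**Conclusion.** Take collisions as the bad events. Each involves at most $2d$ variables, and each variable occurs in at most $4^d$ slots. So the events sharing a variable with a given event have total probability at most $C(\omega D^d+D/M)$, which is at most $1/4$ when $c$ is small. There are $\mathrm{poly}(M)$ events, and Lemma 2.3 finishes the proof. $\square$

*Proof of Theorem 3.6.* For $d=2$, sample from a Birkhoff–von Neumann decomposition of the doubly stochastic matrix $q/M$. Assume now that $d\ge3$.

Let $D$ be the least power of two that is at least $16d^2/\xi$. Put $\theta=\min\{\xi/16,\ c2^{-d-2}D^{-d}\}$, with $c$ from Lemma 3.9. Choose a power of two $m=\mathrm{poly}(K/\xi)$ so that Lemma 3.7 applies and the bound of Lemma 3.2 for $q$ is at most $\xi/4$. For large enough $C$, the hypothesis on $M$ gives
$$M\ge mD,\qquad 1/M\le cD^{-d}/2,\qquad d^2M^d\exp(-\theta^2M/m^{2d})\le\xi/16 .$$

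Draw a uniform subspace $W$ of size $m$. By linear programming, find $q'\in\mathcal P(W,K)$ minimizing $\|q-q'\|_1$. Choose $A$ of index $D$ with $W\le A\le V$. Call a $W$-box *active* if its cells are unreserved and satisfy $\sigma(x)\in W$. Both conditions are constant on boxes.

Translate $q'$ by a uniform vector of $V^d$; we undo this translation at the end. Apply Lemmas 3.7 and 3.8 to the translated function, independently in each active box, and set $P=Z=0$ elsewhere.

Every line meets exactly one box with $\sigma\in W$. If that box is active, $P+Z$ contributes $1$ to the line. Otherwise $T$ does. So $T+P+Z$ has all line sums $1$, and $Z$ has nonnegative line sums.

A plane meets at most $M/m$ active boxes, each in $m^2$ cells. The sum of $|Z|$ on the plane therefore has mean at most $2^d\theta M$, and consists of at most $M/m$ independent terms bounded by $2^dm^{d-1}$. By Hoeffding's inequality and a union bound, all plane sums are at most $2^{d+1}\theta M$, except with probability $\xi/16$.

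When this bound holds, run the algorithm of Lemma 3.9 with $\omega=2^{d+1}\theta$, for at most $16/\xi$ times the bound on its expected running time. If either stage fails, use $L=\mathbf 1[\sigma=0]$. The output is always Latin, and $L\ge P$ except with probability $\xi/8$.

It remains to compute the marginals. Condition on $W$. A uniform cell satisfies $\sigma(x)\in W$ with probability $m/M$. Given this, any two coordinates are independent and uniform, because $d\ge3$. So the cell is reserved with conditional probability at most $d^2/D$. After undoing the translation, we obtain pointwise
$$M\,\mathbb EP\ge(1-\theta)(1-d^2/D)\,q'\ge(1-\xi/8)\,q'.$$
Since $\|MP\|_1\le1$ always, it follows that $\|(q'-M\,\mathbb EL)_+\|_1\le\xi/4$. Both $q'$ and $M\,\mathbb EL$ have mean $1$, so $\|q'-M\,\mathbb EL\|_1\le\xi/2$.

Averaging over $W$ adds at most $\xi/4$. Simulating the random choices with polynomially many unbiased bits, to total variation error $\xi/8$, adds at most another $\xi/4$. $\square$

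#### Step 4: An Implementation on the Exponential Domain

To handle every $k$ at once, we round in one more dimension. This produces many disjoint Latin functions in each box, and we take as many as we need.

*Proof of Lemma 3.3.* Let $p'=(1-\xi)p+\xi$. Then $p'\le K-\xi^2$ and $\|p'-p\|_1\le2\xi$. Put $J=\lfloor M/K\rfloor+2$. The lower bound on $M$ gives $Jp'\le M$ and $J\le(1-\xi/4)M$.

Number the elements of $W$ by $1,\dots,M$. For a box $B$, define an array on $B\times W$ by
$$Q_B(x,s)=\begin{cases}p'(x),&s\le J,\\[2pt] \dfrac{M-Jp'(x)}{M-J},&s>J.\end{cases}$$
It is balanced in all $r+1$ directions and bounded by $4K/\xi$. Apply Theorem 3.6 to it with error $\xi/K$. The slices $L_{B,1},\dots,L_{B,J}$ of the output are Latin functions on $B$ with disjoint supports, and
$$\Big\|\frac MJ\sum_{s\le J}\mathbb EL_{B,s}-p'|_B\Big\|_1\le\frac MJ\cdot\frac\xi K\le\xi. \tag{3}$$
We use the *same* random string in all boxes. This is enough because (3) concerns one box at a time.

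Next, order the classes $a\in X/W$ cyclically. Give them quotas $j_a\in\{\lfloor\alpha M\rfloor,\lceil\alpha M\rceil\}$ summing to $k$, with the larger quotas on a cyclic interval that starts at a random class. Then $\mathbb Ej_a=\alpha M$ and $j_a\le J$.

Each box has a class $\sigma(B)\in X/W$. On $B$, let $f$ be the sum of $j_{\sigma(B)}$ cyclically consecutive functions among $L_{B,1},\dots,L_{B,J}$, starting at a random index. A line meets exactly one box of each class, so it contains exactly $\sum_aj_a=k$ ones.

The seed consists of the rounding string and the two starting points, chosen independently. On $B$ we have
$$\mathbb Ef/\alpha=\frac MJ\sum_{s\le J}\mathbb EL_{B,s}.$$
By (3), $\|\mu_{\mathcal M}-p\|_1\le3\xi$. Drawing the starting points from $O(n+\log(1/\xi))$ bits adds at most $\xi$ and does not affect truthfulness.

An entry query requires rounding one box. For a line query, integer arithmetic on the two intervals of quotas locates the box containing the $i$th one, and we round that box. Both take time $\mathrm{poly}(n,M)$. $\square$

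## 4 Learning Regular Graphs

### 4.1 Undirected Graphs

With $r=2$, Theorem 3.1 preserves the in-degrees and out-degrees of a regular directed graph, with loops allowed. We can also preserve symmetry and the absence of loops.

**Theorem 4.1.** *Let $r=2$, and let $f^*$ be the adjacency matrix of a simple undirected $k$-regular graph on $X$. In case (b), assume that the proxy is symmetric. Then Theorem 3.1 holds with a model that generates only simple undirected $k$-regular graphs.*

*Proof.* Since $k<N$, the default function is a simple Cayley graph. When $N<2M^2$, we also check that the observed table is symmetric and loopless.

In the learner, replace each $\hat g$ by the average of $\hat g$ and its transpose. Projection onto $\mathcal P(W,K_0)$ commutes with transposition, so $h$ and $p$ stay symmetric. The inner products of $\hat g$ with $\mu^*$, $\nu$ and $p$ are unchanged, and the same analysis applies.

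In the implementation, the diagonal boxes are exactly those of class $0$. Give this class quota $0$, and distribute $k$ over the other classes as before. The mean quota is now $\alpha MN/(N-M)$, which is at most $\alpha M+1$ because $N\ge2M^2$. Hence all quotas are still at most $J$.

In each pair of transposed boxes, construct $f$ on the lexicographically first and transpose it to the other. The resulting graph is simple and $k$-regular. By the symmetry of $p$, estimate (3) also holds on the transposed boxes. Moving the mass off the diagonal costs $2M/N\le\xi$ in $\|\cdot\|_1$. The total error is at most $\varepsilon+5\xi\le\varepsilon+\gamma$. $\square$

### 4.2 Sparse Upper-Uniform Graphs

Suppose now that the tests are indicators of rectangles $U\times U'$ and that the auditor returns signed rectangles, as in [HLR23, Section 4.2]. Let $\mu^*$ be the density of a uniform edge. Call the graph *$(K,\eta)$-upper-uniform* if, for all $U,U'\subseteq X$,
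$$\langle\mu^*,\mathbf 1_{U\times U'}\rangle\le K|U||U'|/N^2+\eta .$$
The condition of [HLR23] is stated for disjoint sets. For loopless graphs it implies ours with $4K\eta$ in place of $\eta$, by averaging over a random bipartition of the vertices.

**Lemma 4.2.** *Let $\zeta\in(0,1)$, $t=\lfloor4K/\zeta^2\rfloor+1$ and $\eta\le4^{-t}\zeta/2$. For every $(K,\eta)$-upper-uniform graph there is $\nu:X^2\to[0,K]$ with $|\langle\mu^*-\nu,\mathbf 1_{U\times U'}\rangle|\le\zeta$ for all $U,U'$.*

*Proof.* Start with $h=0$, and always let $\nu$ be $h$ clipped to $[0,K]$. While some signed rectangle $g$ has $\langle\mu^*-\nu,g\rangle>\zeta$, add $\zeta g/2$ to $h$.

Suppose that $t$ updates occur. The sides of these rectangles partition $X^2$ into at most $4^t$ rectangles. Let $\bar\mu$ be the average of $\mu^*$ on each part, and let $q=\min\{K,\bar\mu\}$. Upper uniformity gives $\|\bar\mu-q\|_1\le4^t\eta\le\zeta/2$. Every update therefore satisfied $\langle q-\nu,g\rangle\ge\zeta/2$. Claim 3.4 now gives $t\zeta^2/4\le\|q\|_2^2\le K$, a contradiction. $\square$

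**Corollary 4.3.** *For $K\ge2$ and $\gamma\in(0,1/2)$ there is $\eta=2^{-\mathrm{poly}(K/\gamma)}$ with the following property. Given a rectangle auditor, every $(K,\eta)$-upper-uniform graph on $X$ can be learned from random edges, with the guarantees of Theorem 3.1(b), under either of these requirements.*

1. *The number of ordered edges is given, and the model generates only subsets of $X^2$ of exactly that size.*
2. *The target is simple, undirected and $k$-regular for a given $k\ge1$, and so is every generated graph.*

*Proof.* Apply Lemma 4.2 with $\zeta=(\gamma/K)^C/4$. For the first requirement, use Theorem 3.1 with $r=1$ on $\mathbb F_2^{2n}$. The test $X\times X$ bounds the imbalance of $\nu$ by $\zeta$.

For the second, symmetrize $\nu$. Consider the sets of rows whose averages are above $1$ and below $1$, and likewise for columns. Testing these four sets gives $\mathrm{imb}(\nu)\le4\zeta$, so Theorem 4.1 applies. $\square$

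## 5 Impossibilities

**Truthfulness Requires Paying for the Proxy.** Our learner and its implementations use the auditor's outputs only by evaluating them. For such algorithms, the dependence on $K$ in Theorem 3.1(b) cannot be made sublinear. In particular, the proxy assumption cannot be dropped.

**Theorem 5.1.** *Let $r\ge2$, and let $2\le K\le N$ be a power of two. There is a family of pairs $(f^*,g)$, where $f^*$ is Latin and has a $(K,0)$-proxy for $\mathcal H=\{g\}$, with the following property.*

*Suppose that a learner uses at most $Q$ support samples and queries to $g$ in total, and that its implementation makes at most $Q$ queries to $g$ per support sample. Suppose also that, for every pair, the model is always truthful and is $1/2$-indistinguishable for $\{g\}$ with probability at least $1/2$. Then $Q\ge(K-8)/12$.*

*Proof.* For a permutation $\pi$ of $X$, let $f^*(x)=1$ exactly when $\pi(x_1)=x_2+\dots+x_r$. Let $g(x)=1$ when these two strings agree on their first $\log_2K$ bits, and $g(x)=0$ otherwise. The function $Kg$ is balanced, and $\langle Kg,g\rangle=1=\langle\mu^*,g\rangle$. So $Kg$ is a proxy.

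We may assume $Q\le N/2$. Draw $\pi$ uniformly. Let $U$ be the set of first coordinates occurring in the learner's samples and queries, so that $|U|\le Q$. Given the learner's view and $\pi|_U$, the rest of $\pi$ is a uniform bijection. Hence any fixed cell with $x_1\notin U$ has $g(x)=1$ with conditional probability at most $2/K$.

Fix the seed and coins of the implementation. Simulate it, answering $0$ to all queries with $x_1\notin U$. The queries and the output form a fixed list of at most $Q+1$ cells. The real execution can output a cell with $g(x)=1$ and $x_1\notin U$ only if this list contains such a cell. That has probability at most $2(Q+1)/K$.

By truthfulness, the first coordinate of the real output is uniform, so it lies in $U$ with probability at most $Q/N\le Q/K$. The test $g$ thus accepts with overall probability at most $(3Q+2)/K$. The hypothesis makes this probability at least $1/4$, and the bound follows. $\square$

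In this family auditing is trivial, since the auditor can always return $g$. Indistinguishability alone is also trivial, since the function supported on one observed sample fools $g$ perfectly. The lower bound comes entirely from truthfulness.
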